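\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\lx}{\underline{\vect x}}
\newcommand{\ly}{\underline{\vect y}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
On a Short Convergence Proof for a Corrected Closed-Loop\\Controller of Coevolving Actions and Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the feedback controller of Raineri, Ye, and Zino, which broadcasts information to a shrinking set of agents whose actions and opinions coevolve. Their main theorem states that, on a feasible instance, it reaches the desired consensus, costs no more than the constant input it starts from, and eventually switches off. We show with four agents that the consensus claim is false as stated. After correcting one formula in the controller, we prove all three claims under the original assumptions. The proof is short and self-contained: it works with the limit inferior of the trajectory and needs no monotone convergence result. It also identifies the runs on which the original controller succeeds, and shows that adding a fallback rule is another way to repair it.
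\end{abstract}

\section{Introduction}\label{sec:intro}

What people do and what they think affect each other, and the two need not agree. The coevolutionary model of~\cite{zino2020chaos,Hassan2023tac} describes this by giving each agent a binary action and a continuous opinion, which are revised together by best response. Moving such a population from one consensus to the other through a committed minority was studied in~\cite{raineri2024,raineri2025_tcns}. Raineri, Ye, and Zino~\cite{source} replaced the committed minority with a broadcast and proposed a feedback law that releases the targeted agents one at a time. Their main result~\cite[Theorem~2]{source} asserts that this law reaches the desired consensus, uses no more effort than the constant input that initializes it, and vanishes in finite time.

The argument in~\cite{source}, the only one we know of, has three ingredients. The first is monotone convergence under a constant input, obtained from two lemmas and a result of~\cite{raineri2024}. The second is the correctness of an equilibrium computation, for which the reader is referred to the analogous~\cite[Theorem~3]{raineri2025_tcns}. The third is~\cite[Proposition~4]{source}, according to which no agent who has adopted the new action at the time of a release abandons it later. That proposition is false, and so is the theorem in its stated form. Some change to the statement is therefore unavoidable.

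We make three contributions. First, we replace the first two ingredients with one short lemma (Lemma~\ref{lem:liminf}): the limit inferior of the trajectory dominates every iterate of the equilibrium computation. The trajectory need not be monotone, so the lemma applies equally before and after a release. Second, we correct one formula in the release test and prove all the conclusions of~\cite[Theorem~2]{source}, with no added assumption on the network, the parameters, the activations, or the revision times (Theorem~\ref{th:2}). The original test can also be kept, if a fallback is added (Corollary~\ref{cor:fallback}). Third, we give the counterexample (Proposition~\ref{prop:counter}). As a by-product, we recover the constant-input result~\cite[Theorem~1]{source}, provided that candidate equilibria are computed exactly.

The tools are classical. Milgrom and Roberts~\cite{MR1990} bounded the limit inferior of adaptive play in supermodular games, and Lemma~\ref{lem:liminf} adapts their idea. Comparison with sub- and supersolutions is standard for asynchronous iterations~\cite{ElBaz1990}, and invariant boxes are used for a related coevolutionary model in~\cite{Davidson2026}. The algorithms are those of~\cite{source}, as are the effort comparison and the idea of the switch-off step in Theorem~\ref{th:2}. The reversibility argument in the Appendix is from~\cite{Como2022supermodular}. None of our proofs relies on a result of these papers.

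\section{Model and Problem Statement}\label{sec:model}

\subsection{Coevolutionary Model with a Broadcast}

\textit{Agents.} Each agent $i\in\cV=\{1,\dots,n\}$ has an action $x_i(t)\in\{-1,+1\}$, an opinion $y_i(t)\in[-1,1]$, and parameters $\lambda_i,\beta_i\in(0,1]$. We write $\vect z(t)=(\vect x(t),\vect y(t))$. Actions are observed through a row-stochastic matrix $\mat A$ and opinions through a row-stochastic matrix $\mat W$. Inequalities between vectors are entrywise.

\textit{Input.} At time $t$, the message $+1$ is sent to a \emph{target set} $\cC(t)\subseteq\cV$, whose indicator vector is the input $\vect\gamma(t)$. For $\cC\subseteq\cV$, let $p_i^{\cC}(\vect y)=1$ if $i\in\cC$ and $p_i^{\cC}(\vect y)=(\mat W\vect y)_i$ otherwise. Define
\begin{align}
\delta_i^{\cC}(\vect x,\vect y)&=2\beta_i(1-\lambda_i)p_i^{\cC}(\vect y)+(1-\beta_i)(\mat A\vect x)_i,\label{eq:delta}\\
g_i^{\cC}(\vect x,\vect y)&=(1-\lambda_i)p_i^{\cC}(\vect y)+\lambda_ix_i.\label{eq:g}
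\end{align}
Both functions are affine in $(\vect x,\vect y)$ with nonnegative coefficients. Since $\mat W\vect y\leq\vect 1$, they are also non-decreasing in $\cC$.

\textit{Updates.} Let $\mathcal R(t)$ be the set of agents active at time $t$. Inactive agents keep their state. Each $i\in\mathcal R(t)$ follows the update rule of~\cite[Eq.~(3)]{source}, namely
\begin{subequations}\label{eq:dynamics}
\begin{align}
x_i(t+1)&=\begin{cases}
+1&\text{if }\delta_i^{\cC(t)}(\vect z(t))>0,\\
-1&\text{if }\delta_i^{\cC(t)}(\vect z(t))<0,\\
x_i(t)&\text{otherwise,}
\end{cases}\\
y_i(t+1)&=g_i^{\cC(t)}(\vect x(t+1),\vect y(t)).\label{eq:y}
\end{align}
\end{subequations}

\subsection{Problem Statement}

The assumptions and the objective are those of~\cite{source}.

\begin{assumption}\label{a:activation}
For some $T<\infty$, every agent is active at least once in any $T$ consecutive time steps.
\end{assumption}

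\begin{assumption}\label{a:model}
The stochastic matrices $\mat A$ and $\mat W$ are irreducible, and $\vect x(0)=\vect y(0)=-\vect 1$.
\end{assumption}

For a control law $\Gamma$, let $\phi(\Gamma)$ be the probability, over the possibly random activations, that $\vect x(t)=\vect 1$ for all large $t$. For a constant target set $\cC$ we write $\phi(\cC)$. The \emph{control effort} up to a horizon $H$ is $J=\sum_{t=0}^{H-1}|\cC(t)|$.

\begin{problem}\label{problem}
Under Assumptions~\ref{a:activation}--\ref{a:model}, find a control law with $\phi(\Gamma)=1$ and low effort $J$.
\end{problem}

For a constant input, low effort means a target set of minimum size. For a feedback law, it means no more effort than the constant input used to initialize it. Our proofs treat one run at a time. They do not use irreducibility, and from Assumption~\ref{a:activation} they need only that each agent is active infinitely often.

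\section{Constant Control Input}\label{sec:constant}

Fix $\cC$ and $\vect x$. The map $\vect g^{\cC}(\vect x,\cdot)$ sends $[-1,1]^n$ to itself, preserves order, and contracts the maximum norm by the factor $\max_i(1-\lambda_i)<1$. Let $\hat{\vect y}^{\cC}(\vect x)$ be its unique fixed point. Then $\hat{\vect y}^{\cC}(\vect 1)=\vect 1$, and for $\vect v\in[-1,1]^n$,
\begin{equation}\label{eq:comparison}
\vect v\geq\vect g^{\cC}(\vect x,\vect v)\ \Longrightarrow\ \vect v\geq\hat{\vect y}^{\cC}(\vect x),
\end{equation}
because the iterates starting at such a $\vect v$ decrease to the fixed point. The pair $(\vect x,\hat{\vect y}^{\cC}(\vect x))$ is the only candidate equilibrium with action vector $\vect x$.

Algorithm~\ref{alg:1} raises actions until no agent wants to switch to $+1$ at the candidate equilibrium. We call $(\cC,\vect x_0)$ \emph{accepted} if the algorithm ends with $\hat{\vect x}=\vect 1$. In particular, $(\cC,\vect 1)$ is always accepted.

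\begin{algorithm}[t]
\caption{Equilibrium computation~\cite{source}\label{alg:1}}
\KwData{target set $\cC$, action vector $\vect x_0$}
$\hat{\vect x}\gets\vect x_0$\;
\Repeat{$\hat{\vect x}$ is unchanged}{
$\hat{\vect y}\gets\hat{\vect y}^{\cC}(\hat{\vect x})$\;
$\hat x_i\gets+1$ for all $i$ with $\delta_i^{\cC}(\hat{\vect x},\hat{\vect y})>0$\;
}
\end{algorithm}

\begin{lemma}\label{lem:liminf}
Let Assumption~\ref{a:activation} hold and let $(\cC,\vect x_0)$ be accepted. If $\cC(t)\supseteq\cC$ and $\vect x(t)\geq\vect x_0$ for all large $t$, then $\vect x(t)=\vect 1$ for all large $t$ and $\vect y(t)\to\vect 1$.
\end{lemma}

\begin{proof}
Let $(\lx,\ly)=\liminf_{t\to\infty}\vect z(t)$, entrywise. Each agent is active infinitely often and keeps its state between activations. Taking lower limits in \eqref{eq:dynamics} along the activation times of each agent therefore gives
\begin{equation}\label{eq:liminf}
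\ly\geq\vect g^{\cC}(\lx,\ly),\qquad
\delta_i^{\cC}(\lx,\ly)>0\ \Rightarrow\ \underline x_i=+1.
\end{equation}
We claim that $\hat{\vect x}\leq\lx$ throughout Algorithm~\ref{alg:1}. This holds at the start, since $\vect x_0\leq\lx$. If it holds before a pass of the loop, then $\ly\geq\vect g^{\cC}(\hat{\vect x},\ly)$, so $\ly\geq\hat{\vect y}$ by \eqref{eq:comparison}. Every $i$ raised in that pass thus has $\delta_i^{\cC}(\lx,\ly)\geq\delta_i^{\cC}(\hat{\vect x},\hat{\vect y})>0$, and hence $\underline x_i=+1$. This proves the claim.

The algorithm ends with $\hat{\vect x}=\vect 1$, so $\lx=\vect 1$. Then \eqref{eq:comparison} gives $\ly\geq\hat{\vect y}^{\cC}(\vect 1)=\vect 1$. Since actions are binary and opinions are at most $1$, the lemma follows.
\end{proof}

\begin{remark}\label{rem:alg1}
Algorithm~\ref{alg:1} follows the description in the text of~\cite{source}: the loop runs at least once, and it uses the candidate equilibrium. The formula printed in~\cite[Eq.~(5b)]{source} instead uses $\hat y_i^{\emptyset}(\hat{\vect x})$ for $i\notin\cC$. By \eqref{eq:comparison}, $\hat{\vect y}^{\emptyset}\leq\hat{\vect y}^{\cC}$, and the proof above needs only $\hat{\vect y}\leq\hat{\vect y}^{\cC}(\hat{\vect x})$. Hence Lemma~\ref{lem:liminf}, the results of Section~\ref{sec:feedback}, and Proposition~\ref{prop:counter} hold for both versions.
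\end{remark}

The constant target set is chosen by Algorithm~\ref{alg:2}. As in~\cite{source}, it is run only on a \emph{feasible} instance, that is, when $(\cV,-\vect 1)$ is accepted. We allow its output $\cC_0$ to be any set that it visits. Every move either enlarges the current set or passes the test of Algorithm~\ref{alg:1}, so
\begin{equation}\label{eq:init}
(\cC,-\vect 1)\text{ is accepted for some }\cC\subseteq\cC_0.
\end{equation}

\begin{algorithm}[t]
\caption{Target set search~\cite{source}\label{alg:2}}
\KwData{$\varepsilon\in(0,1]$, number of steps $K$}
$X\gets\cV$\;
\For{$k=1,\dots,K$}{
draw $r\in\cV$ uniformly at random\;
\eIf{$r\in X$ and $(X\setminus\{r\},-\vect 1)$ is accepted}
{$X\gets X\setminus\{r\}$\;}
{$X\gets X\cup\{r\}$ with probability $\varepsilon$\;}
}
\end{algorithm}

The closed-loop analysis uses only Lemma~\ref{lem:liminf} and \eqref{eq:init}. For completeness, the Appendix proves the following form of~\cite[Theorem~1]{source}, with Algorithm~\ref{alg:1} as displayed here.

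\begin{theorem}\label{th:1}
Under Assumptions~\ref{a:activation}--\ref{a:model}, $\phi(\cC)=1$ if and only if $(\cC,-\vect 1)$ is accepted. On an infeasible instance, no control law has $\phi=1$. On a feasible one, Algorithm~\ref{alg:2} is an irreducible Markov chain on $\{\cC:\phi(\cC)=1\}$. As $\varepsilon\searrow0$, its invariant distribution tends to the uniform distribution on the sets of minimum size in this family.
\end{theorem}

\section{Closed-Loop Input}\label{sec:feedback}

The feedback law starts from $\cC(0)=\cC_0$ and acts at an unbounded set $\mathcal T$ of revision times, which may be random or depend on the state. At such a time, with current state $(\vect x,\vect y)$, Algorithm~\ref{alg:3} tries to \emph{release} one agent and continue with a smaller set $\cC'$. Its test involves a vector $\tilde{\vect y}$ that is meant to bound all future opinions from below. The choice in~\cite[Eq.~(6)]{source} is
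\begin{equation}\label{eq:old}
\tilde y_j=g_j^{\cC'}(\vect x,m\vect 1),\qquad m=\min_\ell y_\ell.
\end{equation}
This overlooks two effects. An agent keeps its current opinion until it is next active, and an action $-1$ can pull opinions below their current minimum. We account for both by setting
\begin{equation}\label{eq:new}
\tilde y_j=\min\{y_j,\,g_j^{\cC'}(\vect x,m\vect 1)\},\quad m=\min_\ell\min\{x_\ell,y_\ell\}.
\end{equation}
This is our only change to the law.\footnote{We evaluate $\delta_j$ by its definition, \eqref{eq:delta}, as~\cite[Proposition~4]{source} does. The pseudocode in~\cite{source} has $\mat W$ in place of $\mat A$ at this point. Our counterexample applies to both readings.}

\begin{algorithm}[t]
\caption{Feedback law at time $t$~\cite{source}\label{alg:3}}
\KwData{$(\vect x,\vect y)=\vect z(t)$, $\cC(t)$, $\mathcal T$}
$\cC(t+1)\gets\cC(t)$\;
\If{$t\in\mathcal T$}{
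\For{$i\in\cC(t)$}{
$\cC'\gets\cC(t)\setminus\{i\}$; compute $\tilde{\vect y}$\;
\If{$\delta_j^{\cC'}(\vect x,\tilde{\vect y})>0$ for all $j$ with $x_j=+1$, and $(\cC',\vect x)$ is accepted}
{$\cC(t+1)\gets\cC'$; \textbf{break}\;}
}}
\end{algorithm}

\begin{lemma}\label{lem:box}
Let $(\vect x,\vect y)=\vect z(\bar t)$ and let $\tilde{\vect y}$ be given by \eqref{eq:new}. Suppose that $\delta_j^{\cC'}(\vect x,\tilde{\vect y})>0$ whenever $x_j=+1$, and that $\cC(t)\supseteq\cC'$ for all $t\geq\bar t$. Then $\vect z(t)\geq(\vect x,\tilde{\vect y})$ for all $t\geq\bar t$.
\end{lemma}

\begin{proof}
We have $m\vect 1\leq\tilde{\vect y}\leq\vect y$, since $g_j^{\cC'}(\vect x,m\vect 1)$ is an average of numbers no smaller than $m$. In particular, the claim holds at $\bar t$. Suppose it holds at $t$, and let $j\in\mathcal R(t)$. If $x_j=+1$, then $\delta_j^{\cC(t)}(\vect z(t))\geq\delta_j^{\cC'}(\vect x,\tilde{\vect y})>0$. Thus $x_j(t+1)\geq x_j$ in all cases, and \eqref{eq:y} gives $y_j(t+1)\geq g_j^{\cC'}(\vect x,m\vect 1)\geq\tilde y_j$.
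\end{proof}

\begin{theorem}\label{th:2}
Let Assumptions~\ref{a:activation}--\ref{a:model} hold on a feasible instance. Run Algorithm~\ref{alg:3} with \eqref{eq:new}, from an output $\cC_0$ of Algorithm~\ref{alg:2}. Then, on every run:
\begin{enumerate}
\item[i)] $\vect x(t)=\vect 1$ for all large $t$, and $\vect y(t)\to\vect 1$;
\item[ii)] for every horizon, the effort $J$ is at most that of the constant target set $\cC_0$;
\item[iii)] there is $\bar T$ such that $\vect\gamma(t)=\vect 0$ for all $t\geq\bar T$.
\end{enumerate}
In particular, $\phi=1$ and the law solves Problem~\ref{problem}.

With \eqref{eq:old} instead, ii) still holds on every run. Items i) and iii) both hold on a run if and only if either no release occurs or the time $\bar t$ of the last release satisfies
\begin{equation}\label{eq:keep}
\vect x(t)\geq\vect x(\bar t)\quad\text{for all large }t.
\end{equation}
\end{theorem}

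\begin{proof}
The target set never grows. This gives ii), and shows that $\cC(t)$ equals a fixed set $\cC_\infty$ for all large $t$.

If no release occurs, i) follows from \eqref{eq:init} and Lemma~\ref{lem:liminf} with $\vect x_0=-\vect 1$. Otherwise, consider the last release, at time $\bar t$, where $\cC'=\cC_\infty$. Its first test gives \eqref{eq:keep}, by Lemma~\ref{lem:box}. Its second test says that $(\cC_\infty,\vect x(\bar t))$ is accepted. So Lemma~\ref{lem:liminf} again gives i).

For iii), suppose $\cC_\infty\neq\emptyset$. Take $t\in\mathcal T$ so large that $\cC(t)=\cC_\infty$, $\vect x(t)=\vect 1$, and $\vect y(t)>\vect 0$. For any $\cC'$ we then have $\tilde{\vect y}>\vect 0$, so $\delta_j^{\cC'}(\vect 1,\tilde{\vect y})>0$ unless $\lambda_j=\beta_j=1$. This exception is ruled out by \eqref{eq:init}, since such a $j$ has $\delta_j\equiv0$ and is never raised by Algorithm~\ref{alg:1}. As $(\cC',\vect 1)$ is accepted, another release occurs, a contradiction.

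The argument is unchanged for \eqref{eq:old}, except that \eqref{eq:keep} must be assumed. Conversely, i) implies \eqref{eq:keep}.
\end{proof}

One can also keep the original test and intervene only if an action is actually lost, in the familiar manner of a fallback controller~\cite{Sha2001}. The resulting law coincides with that of~\cite{source} on every run in which $\vect x(t)$ is non-decreasing.

\begin{corollary}\label{cor:fallback}
In the setting of Theorem~\ref{th:2}, run Algorithm~\ref{alg:3} with \eqref{eq:old} until some action changes from $+1$ to $-1$. If this happens, target $\cC_0$ until all entries of $\vect z(t)$ are positive, and target nobody afterwards. Then i)--iii) hold on every run.
\end{corollary}

\begin{proof}
If no action is ever lost, Theorem~\ref{th:2} applies. Otherwise, Lemma~\ref{lem:liminf} and \eqref{eq:init} show that targeting $\cC_0$ makes $\vect z(t)$ positive in finite time, which gives iii). By \eqref{eq:dynamics}, $\vect z(t)$ then stays positive, so Lemma~\ref{lem:liminf} for the pair $(\emptyset,\vect 1)$ gives i). Finally, $\cC(t)\subseteq\cC_0$ gives ii).
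\end{proof}

\section{Counterexample}\label{sec:counter}

We now show that the original law does need a repair. We use the revision times of the simulations in~\cite{source}. The example has no self-loops and no ties.

\begin{proposition}\label{prop:counter}
There is a feasible instance with $n=4$, satisfying Assumptions~\ref{a:activation}--\ref{a:model}, that has a unique optimal constant target set $\cC_0$ and on which Algorithm~\ref{alg:3} with \eqref{eq:old} and $\mathcal T=\{2,4,6,\dots\}$, started from $\cC_0$, has $\phi=0$.
\end{proposition}

\begin{proof}
Let $\lambda_i=\frac13$ for all $i$, $\beta_1=\frac34$, $\beta_2=\beta_3=\beta_4=\frac14$, and
\[
\mat A=\begin{bmatrix}0&0&0&1\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix},\quad
\mat W=\begin{bmatrix}0&\frac12&\frac12&0\\0&0&0&1\\0&0&0&1\\1&0&0&0\end{bmatrix}.
\]
Both matrices are irreducible. We have $g_i=\frac23p_i+\frac13x_i$ and
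\[
\delta_1=p_1+\tfrac14x_4,\qquad
\delta_i=\tfrac13p_i+\tfrac34x_{i-1}\quad(i=2,3,4).
\]
Thus an active agent $i\geq2$ always copies the action of $i-1$.

\textit{Optimal set.} If agent $1$ is targeted, then $\delta_1\geq\frac34$ and Algorithm~\ref{alg:1} raises $1,2,3,4$ in turn. So the instance is feasible and $\phi(\{1\})=1$. Now let $\cC\subseteq\{c\}$ with $c\neq1$. The conditions $\vect x=-\vect 1$, $y_c\leq\frac13$, and $y_j\leq0$ for $j\neq c$ are preserved by the dynamics, because they give $\delta_1\leq\frac16-\frac14<0$, $g_c\leq\frac13$, and $g_j\leq\frac29-\frac13<0$. Hence $\phi(\cC)=0$, and $\cC_0=\{1\}$ is the unique optimum.

\textit{Closed loop.} Starting at $t=0$, activate one agent at a time in the order
\[
1,\,2,\,3,\,4,\,4,\,1,\,2,\,3,\,4,\,2,\,3,
\]
and repeat this block forever. Table~\ref{tab:run} shows the run. At $t=2$, \eqref{eq:old} gives $\tilde{\vect y}=(-\frac13,-\frac13,-1,-1)$. Then $\delta_1^{\emptyset}\leq-\frac23+\frac14<0$, and there is no release. At $t=4$ it gives $\tilde{\vect y}=\frac19\vect 1$, while $\vect x=\vect 1$. Both tests pass and agent $1$ is released.

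However, $y_2$ and $y_3$ still equal $-\frac13$. When agent $1$ is active at $t=5$, it has $\delta_1^{\emptyset}=-\frac13+\frac14<0$ and returns to $-1$. The others follow, and all entries of $\vect z(11)$ are negative. With no input they remain negative, by \eqref{eq:dynamics}.
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
\hline
$t$&$\cC(t)$&$\vect x(t)$&$\vect y(t)$\\
\hline
$0$&$\{1\}$&$(-,-,-,-)$&$(-1,-1,-1,-1)$\\
$2$&$\{1\}$&$(+,+,-,-)$&$(1,-\frac13,-1,-1)$\\
$4$&$\{1\}$&$(+,+,+,+)$&$(1,-\frac13,-\frac13,1)$\\
$5$&$\emptyset$&$(+,+,+,+)$&$(1,-\frac13,-\frac13,1)$\\
$6$&$\emptyset$&$(-,+,+,+)$&$(-\frac59,-\frac13,-\frac13,1)$\\
$8$&$\emptyset$&$(-,-,-,+)$&$(-\frac59,\frac13,\frac13,1)$\\
$9$&$\emptyset$&$(-,-,-,-)$&$(-\frac59,\frac13,\frac13,-\frac{19}{27})$\\
$11$&$\emptyset$&$(-,-,-,-)$&$(-\frac59,-\frac{65}{81},-\frac{65}{81},-\frac{19}{27})$\\
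\hline
\end{tabular}
\caption{The run of the original feedback law in Proposition~\ref{prop:counter}.}
\label{tab:run}
\end{table}

This refutes Proposition~4 and Theorem~2 of~\cite{source}. Only the first eleven activations matter, so the failure also has positive probability under the Bernoulli activations simulated there. The corrected formula blocks the release at $t=4$: it gives $\tilde y_2=\tilde y_3=-\frac13$, and hence $\delta_1^{\emptyset}=-\frac1{12}$.

\begin{remark}
The same network shows why Theorem~\ref{th:1} needs exact candidate equilibria. Take $\lambda_i=0.1$ for all $i$, $\cC=\{4\}$, and $\hat{\vect x}=-\vect 1$. Agents $2,3,4$ still copy. The exact candidate has $\hat y_2=\hat y_3=0.62$ and $\delta_1=1.35\cdot0.62-0.25>0$, so $\{4\}$ is optimal. The printed formula of Remark~\ref{rem:alg1} gives $\hat y_2=\hat y_3=-1$ and rejects this set.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

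The closed-loop guarantee of~\cite{source} fails as stated, but holds under the original assumptions once the opinion bound is corrected or a fallback is added. Its proof reduces to comparing the limit inferior of the trajectory with the equilibrium computation made at the last release. We have not measured how either repair affects the savings reported in the simulations of~\cite{source}. Sharper opinion bounds, which would allow earlier releases, are a natural subject for further work.

\appendix

\begin{proof}[Proof of Theorem~\ref{th:1}]
If $(\cC,-\vect 1)$ is accepted, Lemma~\ref{lem:liminf} gives $\phi=1$ for $\cC$ and all its supersets.

Otherwise, Algorithm~\ref{alg:1} ends at a pair with $\hat{\vect x}\neq\vect 1$, $\hat{\vect y}=\vect g^{\cC}(\hat{\vect x},\hat{\vect y})$, and $\delta_i^{\cC}(\hat{\vect x},\hat{\vect y})\leq0$ whenever $\hat x_i=-1$. Consider any input with $\cC(t)\subseteq\cC$ for all $t$. The bound $\vect z(t)\leq(\hat{\vect x},\hat{\vect y})$ holds at $t=0$ and is preserved: an active agent with $\hat x_i=-1$ has $\delta_i\leq0$ and keeps action $-1$, and every updated opinion is at most $g_i^{\cC}(\hat{\vect x},\hat{\vect y})=\hat y_i$. Hence $\phi=0$. This proves the first claim and, with $\cC=\cV$, the second.

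On a feasible instance, the family $\{\cC:\phi(\cC)=1\}$ is thus closed under taking supersets, and the chain stays in it. For $\cC$ in the family and $r\notin\cC$, the chain moves from $\cC$ to $\cC\cup\{r\}$ with probability $\varepsilon/n$, and back with probability $1/n$. So every state communicates with $\cV$, and detailed balance gives the invariant distribution $\mu_\varepsilon(\cC)\propto\varepsilon^{|\cC|}$. Letting $\varepsilon\searrow0$ finishes the proof.
\end{proof}

\end{document}
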